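# Improving Noisy Graph Partitions under Exact Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a bipartition can be improved when it is only slightly better than a random one. Let $(S,V-S)$ be an unknown bipartition of an arbitrary edge-weighted graph. We are given a copy of it in which each vertex is on its correct side independently with probability $1/2+\epsilon$. From this copy we construct, in expected polynomial time, a decomposition tree that underestimates no cut and overestimates the cut of $S$ by an expected factor $O(\log(1/\epsilon))$. This factor is optimal for such trees. Consequently, a noisy copy of a minimum bisection can be improved to an exactly balanced bisection whose expected cost is $O(\log(1/\epsilon))$ times the optimum, whatever the size of the graph. For ratioCut with unit vertex weights we obtain the factor $O(\sqrt{\log(1/\epsilon)})$ with probability at least $0.9$.

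## 1 Introduction

A circuit that is too large for one device has to be divided into blocks of prescribed sizes, with few wires between the blocks. In practice one starts from some bipartition and tries to improve it. Patkar and Narayanan [20] replaced the single-vertex moves of local search by a global step. Using the Principal Partition of the cut function, they find in polynomial time the subset of a block whose transfer gives the largest gain per unit weight.

Two difficulties remain with improvement of this kind. It gives no control over the sizes of the new blocks, and its guarantee is weak when the starting bipartition is far from the best one. In this paper we address both difficulties, under the assumption that the errors of the starting bipartition are random. No assumption is made about the graph.

Let $G(V,E,w)$ be an undirected graph on $n$ vertices with positive rational edge weights. For $X\subseteq V$, let $\mathrm{cut}(X)$ be the weight of the edges with exactly one end in $X$. For $\emptyset\ne X\subset V$ let
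$$\mathrm{ratioCut}(X)=\frac{\mathrm{cut}(X)}{|X|\,|V-X|}.$$

**Definition 1** *Let $S\subseteq V$ and $0<\epsilon\le 1/2$. Put $s(u)=1$ for $u\in S$ and $s(u)=-1$ otherwise. An $\epsilon$-noisy copy of $S$ is a family of independent signs $y(u)$, $u\in V$, with $\Pr[y(u)=s(u)]=1/2+\epsilon$.*

Our main result (Theorem 4) turns an $\epsilon$-noisy copy of $S$ into a tree on which size-constrained problems can be solved exactly. This yields a set with exactly the prescribed size $|S|$ and with expected cut cost $O(\log(1/\epsilon))\,\mathrm{cut}(S)$. Thus a copy of a minimum bisection with 49% random errors suffices for a constant-factor approximation with exact balance. To our knowledge, no constant factor was known even with 1% random errors.

Some assumption on the errors is necessary. Adding two large disjoint cliques of equal size, with heavy edges, confines any bisection instance to 1% of the vertices. An adversary could put all the errors there.

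Earlier work on improvement by network flows includes [2,14,18,20] and is surveyed in [10]. Given an $\epsilon$-noisy copy of a bisection of a large graph, the method of Andersen and Lang [2] comes within $O(1/\epsilon)$ of its ratioCut, without keeping the balance. With no starting bipartition, the best published factors known to us are $O(\log n)$ for minimum bisection, due to Räcke [21], and $O(\sqrt{\log n})$ for ratioCut, due to Arora, Rao and Vazirani [3]. A recent preprint [17] reports that every constant factor for ratioCut is NP-hard. Noisy copies of a solution have been studied for Max-Cut and constraint satisfaction [8,11], and for local clustering in a random graph model [4].

Our algorithm has two stages. The first ignores the noisy copy. It is a truncated form of Räcke's construction, and it gives each cluster about $1/\epsilon^2$ vertices that vote on its side. The vote is still wrong on a constant fraction of the clusters, and the edges at these clusters may weigh far more than $\mathrm{cut}(S)$. The second stage, which contains the main new argument, therefore uses votes only to decide which clusters to merge. The merges are arranged so that a wrong vote costs nothing unless it occurs next to the hidden cut. Coarsening guided by a given partition is a familiar heuristic [13].

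### Improving the RatioCut

When no sizes are prescribed and the vertex weights are unit, we obtain the better factor $O(\sqrt{\log(1/\epsilon)})$ with probability at least $0.9$ (Theorem 14). The proof distinguishes between metrics whose small balls contain many points and metrics whose small balls contain few. This distinction comes from [7,16], where it leads to approximation algorithms that take exponential time.

## 2 Preliminaries and Notation

A *decomposition tree* $T$ is a rooted tree whose leaves are the vertices of $G$. For a node $a$, let $V_a$ be the set of leaves below $a$, and let $\mathrm{cap}(a)=\mathrm{cut}(V_a)$. This is the capacity of the edge from $a$ to its parent. The same notation is used for rooted forests with leaf set $V$.

For $X\subseteq V$, label the leaves in $X$ by $1$ and the other leaves by $-1$. We define $\mathrm{cut}_T(X)$ as the minimum, over all labellings of the other nodes by $\pm1$, of the total capacity of the tree edges whose ends have different labels.

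**Remark 2** *The graph and the set $S$ are fixed before the noise is drawn. Probabilities and expectations are over the noise and the random choices of the algorithm. Logarithms are to base 2, and the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.*

We use the theorem of Fakcharoenphol, Rao and Talwar [9] in the following form. Given a metric $d$ on at most $L$ points, $L\ge2$, one can sample in polynomial time a rooted tree with these points as leaves, together with a leaf $\mathrm{rep}(a)$ below each node $a$. If a tree edge $ab$ is given length $d(\mathrm{rep}(a),\mathrm{rep}(b))$, then the expected tree distance between leaves $u,v$ is $O(\log L)\,d(u,v)$, and every leaf is within $O(\text{diameter of }d)$ of the root.

## 3 A Formulation Involving Decomposition Trees

**Proposition 3** *For every decomposition tree $T$ and every $X\subseteq V$, $\mathrm{cut}(X)\le\mathrm{cut}_T(X)$.*

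(Proof of Proposition 3:) If $X$ separates the ends of an edge $uv$, some edge on the tree path from $u$ to $v$ has differently labelled ends. Its capacity includes $w(uv)$. $\square$

**Theorem 4** *Given $G$, $\epsilon$ and an $\epsilon$-noisy copy of an unknown set $S$, one can construct in expected polynomial time a decomposition tree $T$ with*
$$\mathbf E\,\mathrm{cut}_T(S)\le O(\log(1/\epsilon))\cdot\mathrm{cut}(S).$$

The theorem is proved in Section 4. It applies to size constraints as follows.

**Corollary 5** *Let nonnegative integer vertex weights bounded by a polynomial in $n$, an integer $k$, and sets $Y_0\subseteq Y_1\subseteq V$ be given. Call $X$ feasible if it has weight $k$ and $Y_0\subseteq X\subseteq Y_1$. From $\epsilon$ and an $\epsilon$-noisy copy of a feasible set $S$, one can find in expected polynomial time a feasible set $X$ with $\mathbf E\,\mathrm{cut}(X)\le O(\log(1/\epsilon))\,\mathrm{cut}(S)$.*

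(Proof of Corollary 5:) We minimize $\mathrm{cut}_T$ over the feasible sets by dynamic programming. For each node $a$, each label of $a$ and each weight of $X\cap V_a$, store the least cost below $a$. Children are combined one at a time, and $Y_0,Y_1$ are enforced at the leaves. The minimizer satisfies $\mathrm{cut}(X)\le\mathrm{cut}_T(X)\le\mathrm{cut}_T(S)$. $\square$

Unit weights and $k=n/2$ give minimum bisection. Taking $Y_1$ to be a block gives the problem of pruning it to a prescribed size with fewest interconnections. Trying all $k$ gives the same factor for the Constrained Weighted Sparsest Cut Problem of [20], for polynomially bounded integer vertex weights and a noisy copy of its optimum.

**Remark 6** *If $\epsilon$ is unknown, run the algorithm for all multiples of $1/(100n)$ in $(0,1/2]$ and keep the best feasible set. For the least multiple $\epsilon'\ge\epsilon$, the $\epsilon$-noisy and $\epsilon'$-noisy copies can be coupled to coincide with probability at least $0.99$. By Markov's inequality, the factor $O(\log(1/\epsilon))$ is attained with probability at least $0.9$.*

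## 4 An Algorithm to Construct the Tree

We may assume that $G$ is connected and $n\ge 2$. Trees built for the components of a graph can be joined under a new root by edges of capacity zero.

### 4.1 Two Relevant Tools

The algorithm needs fresh noise at each step. The first lemma provides it. The underlying fact about randomized response is known from differential privacy [12].

**Lemma 7** *Let $\beta_j=\epsilon/j^2$ and $J=O(\log n)$. From an $\epsilon$-noisy copy of $S$ one can generate in polynomial time mutually independent signs $y_j(u)$, for $u\in V$ and $1\le j\le J$, with $\mathbf E\,y_j(u)=\beta_js(u)$.*

(Proof of Lemma 7:) For $z\in\{-1,1\}^J$ put $Q_\pm(z)=\prod_j(1\pm\beta_jz_j)/2$. As $\tanh$ is subadditive on $[0,\infty)$,
$$\frac{|Q_+(z)-Q_-(z)|}{Q_+(z)+Q_-(z)}=\Big|\tanh\sum_jz_j\,\mathrm{artanh}\,\beta_j\Big|\le\sum_j\beta_j\le2\epsilon .$$
Hence $\frac12(Q_++Q_-)+\frac{y(u)}{4\epsilon}(Q_+-Q_-)$ is a probability distribution on polynomially many points. Draw $(y_j(u))_j$ from it, independently for each $u$. Since $\mathbf E\,y(u)=2\epsilon s(u)$, the resulting law is $Q_+$ for $u\in S$ and $Q_-$ otherwise. $\square$

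The second tool is the forest from which merging starts. An *$L$-forest* consists of

- a rooted forest with leaf set $V$;
- a representative $\mathrm{rep}(a)\in V$ for each node $a$, each leaf representing itself;
- pairwise disjoint sets $W_a\subseteq V$ of $L$ *voters*, one for each root $a$.

Representatives and voters need not lie in $V_a$. Write $a^+$ for the parent of $a$, and $\rho(u)$ for the root above $u$. For a semimetric $d$ on $V$, distances to a node are measured to its representative, and we put
$$\mathrm{cost}(d)=\sum_{a\text{ not a root}}\mathrm{cap}(a)\,d(a,a^+)+\sum_{uv\in E}w(uv)\,d(\rho(u),\rho(v))+\sum_{a\text{ a root}}\frac{\mathrm{cap}(a)}{L}\sum_{u\in W_a}d(a,u).\tag{1}$$
Let $d_X(u,v)$ be $1$ if $X$ separates $u$ from $v$, and $0$ otherwise.

**Lemma 8** *For $2\le L\le n$ one can sample, from $G$ alone and in expected polynomial time, an $L$-forest such that $\mathbf E\,\mathrm{cost}(d_X)\le O(\log L)\,\mathrm{cut}(X)$ for every $X\subseteq V$.*

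The proof is given in Section 4.3.

### 4.2 The Algorithm

Let $L=\lceil C_0/\epsilon^2\rceil$, where $C_0$ is a large absolute constant. If $n\le L$, output the $n$-forest of Lemma 8. It has a single root, because voter sets are disjoint. Labelling each node $a$ by $s(\mathrm{rep}(a))$ shows that it satisfies Theorem 4.

Otherwise start with the $L$-forest of Lemma 8. The roots of the current forest are called *cells*. Contracting $V_v$ for every cell $v$ and deleting loops gives a connected graph on the cells. In it, $w(u,v)$ is the total weight between $u$ and $v$, and $\deg(v)=\mathrm{cap}(v)$. Put
$$P(v,u)=w(v,u)/\deg(v),\qquad M=P+P^2 .$$
We write $P(v,Y)$ for $\sum_{u\in Y}P(v,u)$. To *merge* some cells is to give them a new common parent.

Each cell $v$ has a voter set $W_v$ and a real *offset* $o_v$, initially $0$. The voter sets are always disjoint and of a common size $N$. There is also a *margin* $m$, initially $1/2$. The $j$-th *poll* computes
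$$\hat x_v=o_v+\frac1{N\beta_j}\sum_{u\in W_v}y_j(u)$$
and gives $v$ the *colour* $A_v=1$ if $\hat x_v\ge0$, and $A_v=-1$ otherwise.

A **round** consists of the following steps.

1. While there are cells $u,v$ with $w(u,v)\ge\frac34\deg(v)$, merge them. The new cell takes the voters and the offset of $u$. (A similar rule is used for minimum cuts in [19].)
2. Take the next poll. Let $q_v$ be the sum of $M(v,u)$ over the cells $u\ne v$ with $A_u=A_v$. Call $v$ *lonely* if $q_v<1/100$, and *social* otherwise.
3. Each lonely $v$ picks a *host* $u$ among the social cells of the opposite colour, with probability proportional to $w(v,u)$. The *load* $\ell_u$ of a social cell $u$ is its degree plus the degrees of the cells it hosts.
4. Independently, each social $v$ picks a *partner* $u\ne v$ of its own colour, with probability $M(v,u)/q_v$. Let $e_v=\{v,u\}$. The partner may be lonely.
5. While some social cell of Step 2 is unmerged, pick one such cell $b$, the *pivot*, with probability proportional to its load. Merge all unmerged social cells $v$ with $e_v\cap e_b\neq\emptyset$, together with the cells they host. The new cell takes the union of the voter sets of the two cells in $e_b$, and the average of their offsets.

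A **reinforcement** takes the next poll and gives each cell $v$ a new parent of its own, with voters $W_v$ and offset $o_v+A_vm/2$. It then replaces $m$ by $m/4$.

An **epoch** is five rounds followed by one reinforcement. The algorithm runs epochs, stops as soon as only one cell is left, and outputs the resulting tree.

The next lemma shows that Step 3 is possible.

**Lemma 9** *If $v$ is lonely, its edges to social cells of the opposite colour have total weight at least $\frac{23}{24}\deg(v)$.*

(Proof of Lemma 9:) Let $t_1$ and $t_2$ be the sums of $P(v,u)$ over the cells $u$ of the colour of $v$, and over the lonely cells $u$ of the opposite colour. Let $u$ be of the second kind. One step of $P$ from $u$ reaches the colour of $u$ with probability below $1/100$. By Step 1, it reaches $v$ with probability below $3/4$. So it reaches another cell of the colour of $v$ with probability above $0.24$. Hence $t_1+0.24\,t_2\le q_v<0.01$, which gives $t_1+t_2<1/24$. $\square$

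The pairs $e_b$ of different pivots are disjoint. So a round keeps the voter sets disjoint and doubles $N$. As $N\le n$, there are $O(\log n)$ rounds and polls.

### 4.3 Computing the Required Forest

We first treat one metric at a time.

**Lemma 10** *For a metric $d$ on $V$ and $2\le L\le n$, one can sample in polynomial time an $L$-forest with $\mathbf E\,\mathrm{cost}(d)\le O(\log L)\sum_{uv\in E}w(uv)d(u,v)$.*

(Proof of Lemma 10:) Let $N_v$ consist of $L$ points nearest to $v$, including $v$, and let $r_v>0$ be the largest distance from $v$ to a point of $N_v$. Then $|r_u-r_v|\le d(u,v)$, and fewer than $L$ points are at distance less than $r_v$ from $v$.

Scan the points in increasing order of $r$. Select a point $t$ if $N_t$ is disjoint from the sets of the points selected before it. For each $z\in V$ there is then a selected point $t(z)$ with $r_{t(z)}\le r_z$ and $d(z,t(z))\le2r_z$.

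Next we partition $V$ by the method of [5], with varying radii. Choose $\alpha$ uniformly in $[1/8,1/4]$, and choose a uniformly random order of $V$. Say that $z$ *captures* $v$ if $d(z,v)\le\alpha r_z$. Put $v$ in the cluster of the first point that captures it. Each cluster has fewer than $L$ points. Moreover,
$$d(z,v)\le r_z/4\quad\text{implies}\quad \tfrac45r_v\le r_z\le\tfrac43r_v\ \text{ and }\ d(z,v)\le r_v/3.\tag{2}$$

For each selected $t$, create a root with representative $t$ and voters $N_t$. On each nonempty cluster, say that of $z$, build the tree of [9] and attach it to the root of $t(z)$. Discard the roots that have no children.

Writing each capacity as a sum over edges gives $\mathrm{cost}(d)=\sum_{uv\in E}w(uv)\,\mathrm{len}(uv)$. If $\rho(u)=\rho(v)$, then $\mathrm{len}(uv)$ is the tree distance from $u$ to $v$. Otherwise it is the sum of the depths of $u$ and $v$, the distance between their roots, and the average distances from these roots to their voters.

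Given that $u$ and $v$ share a cluster, the expectation of $\mathrm{len}(uv)$ is $O(\log L)\,d(u,v)$. If they do not share one, then by (2)
$$\mathrm{len}(uv)=O(r_u+r_v+d(u,v))=O(r+d(u,v)),\qquad r=\min(r_u,r_v).$$
It remains to show that they are separated with probability $O(\log L)\,d(u,v)/r$.

By (2), fewer than $2L$ points $z$ can ever capture $u$ or $v$. List them in increasing order of $\min(d(z,u),d(z,v))/r_z$. The $i$-th point $z$ captures exactly one of $u,v$ with probability at most $8d(u,v)/r_z\le10d(u,v)/r$. For such an $\alpha$, each of the first $i$ points captures $u$ or $v$. So $z$ is the earliest to do so with probability at most $1/i$. Summing over $i$ gives the bound. $\square$

We pass from metrics to cuts by Räcke's averaging argument [21], which we include for completeness.

(Proof of Lemma 8:) For a fixed forest, (1) is a nonnegative combination of distances. Regard its coefficients as demands between pairs of vertices. Keep a number $\pi_e$ for each edge, initially $1$, and repeat the following.

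Let $d$ be the shortest path metric for the lengths $\pi_e/w(e)$. Sample from Lemma 10 until $\mathrm{cost}(d)\le\kappa\sum_e\pi_e$, where $\kappa=O(\log L)$ is twice the factor in that lemma. This takes at most two trials in expectation. Route the demands on shortest paths, and let $f(e)$ be the flow on $e$ divided by $w(e)$. Then
$$\sum_e\pi_ef(e)=\mathrm{cost}(d)\le\kappa\sum_e\pi_e .$$
Record the forest with weight $\lambda=1/\max_ef(e)$, and multiply each $\pi_e$ by $1+\lambda f(e)$.

Let $\Lambda$ be the sum of the recorded weights, and let $F(e)$ be the sum of the recorded values $\lambda f(e)$. Since $2^t\le 1+t$ on $[0,1]$, we always have $2^{F(e)}\le\pi_e\le|E|\exp(\kappa\Lambda)$. So
$$F(e)\le\log|E|+2\kappa\Lambda .$$
Stop when $\Lambda\ge\log(2|E|)$. Each iteration adds $1$ to some $F(e)$, so there are polynomially many iterations.

Output a recorded forest with probability $\lambda/\Lambda$. The expected flow on $e$ is at most $(1+2\kappa)w(e)$. Finally, $\mathrm{cost}(d_X)$ is the demand separated by $X$, which is at most the flow on the edges leaving $X$. $\square$

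### 4.4 Justification of Algorithm

For the analysis only, each node $a$ receives a *label* $\sigma_a=\pm1$ when it is created. In the initial forest, $\sigma_a=s(\mathrm{rep}(a))$. Later labels are specified in the proofs below, and they never depend on future polls. The *score* of a cell is
$$x_v=o_v+\frac1N\sum_{u\in W_v}s(u).$$
A cell is *clear* if $\sigma_vx_v\ge m$, and *unclear* otherwise. We follow three quantities:

- $Z$, the total capacity of the forest edges whose ends have different labels;
- $D$, the total weight of the edges between cells with different labels;
- $U$, the total degree of the unclear cells.

Let $\Phi=D+Z/2$. At the end, $\mathrm{cut}_T(S)\le Z=2\Phi$.

Initially $Z$ and $D$ are the first two sums in (1) for $d=d_S$. More than a quarter of the voters of an unclear cell disagree with its label, so $U$ is at most four times the third sum. Thus initially
$$\mathbf E(\Phi+U)\le O(\log L)\,\mathrm{cut}(S).\tag{3}$$

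Call $v$ *inaccurate* in a poll if $|\hat x_v-x_v|>m/4$. A clear and accurate cell has $A_v=\sigma_v$. By Lemma 7, the signs used in poll $j$ are independent of the past. By Chebyshev's inequality, given the past, a cell is inaccurate with probability at most $16/(N\beta_j^2m^2)$.

In epoch $i=0,1,\dots$ we have $N\ge32^iL$, $m=4^{-i}/2$ and $j\le6(i+1)$. So this probability is at most
$$p_i=\frac{64\cdot6^4\,(i+1)^4\,2^{-i}}{\epsilon^2L},\qquad\text{and}\qquad\sum_ip_i=O(1/C_0).\tag{4}$$

In the next two lemmas $p=p_i$, primes denote values after the operation, and expectations are conditional on the past.

**Lemma 11** *There is an absolute constant $C$ such that the nodes created in a round can be labelled so that*
$$\mathbf E\,\Phi'\le\Phi+C(U+pD),\qquad \mathbf E\,U'\le C(U+pD).$$

(Proof of Lemma 11:) In Step 1, give the new cell the label of $u$. Its degree is at most $\deg(u)$, so $U$ does not increase. If $\sigma_u=\sigma_v$, then $Z$ and $D$ are unchanged. Otherwise $Z$ grows by $\deg(v)$, while $D$ falls by at least $\frac34\deg(v)-\frac14\deg(v)$. So Step 1 increases none of $\Phi,D,U$, and we may assume that it has been completed.

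In Step 5, give each new cell the label of its pivot. We pass from the old labels to the new ones in two moves. First each lonely cell adopts the label of its host. Then each social cell, with the cells it hosts, adopts the label of its pivot. The increase in $Z$ is at most the total degree of the cells changed in the first move, plus that of the cells changed in the second.

*The first move.* Let $B=\{v:A_v\ne\sigma_v\}$. Every cell in $B$ is unclear or inaccurate. Let $c_v$ be the weight from $v$ to cells of the opposite label, and let $g_v$ be the weight from $v$ to social cells of the opposite label.

Social cells keep their labels in this move. So a lonely cell $v$ that changes its label contributes at most $\deg(v)-2g_v$ to the change in $D$, and at most $\frac32\deg(v)-2g_v$ to the change in $\Phi$.

If $v\notin B$ and $P(v,B)\le1/6$, then Lemma 9 gives $g_v\ge(\frac{23}{24}-\frac16)\deg(v)\ge\frac34\deg(v)$. The contribution is then not positive: the gain of the move pays for the new tree edge.

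In all cases, given the colours, $v$ changes its label with probability at most $\frac{24}{23}c_v/\deg(v)$. Hence, given the colours, the expected contribution of the first move is at most
$$2\sum_vc_v\big(\mathbf 1[v\in B]+6P(v,B)\big).$$
The unclear cells of $B$ account for at most $14U$ of this sum, since $c_v\le\deg(v)$ and $\sum_v\deg(v)P(v,u)=\deg(u)$. The inaccurate cells account for at most $28pD$ in expectation, since $P$ and the $c_v$ are fixed before the poll and $\sum_vc_v=2D$.

*The second move.* Call a pair $e_v$ *bad* if it contains an unclear cell or two different labels. Let $\mu$ be the total load of the social cells $v$ with $e_v$ bad. The two cells of a pair have the same colour. So a bad pair either contains an unclear cell, or has different labels and contains an inaccurate cell.

Given the colours, Lemma 9 shows that $\mathbf E\,\ell_v\le(1+\frac{24}{23})\deg(v)\le3\deg(v)$. Independently of $\ell_v$, the partner of $v$ is $u$ with probability at most $100M(v,u)$.

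The matrix $\deg(v)M(v,u)$ is symmetric and has row sums $2\deg(v)$. Its entries with $\sigma_u\ne\sigma_v$ add up to at most $6D$. Indeed, $P$ contributes $2D$, and $P^2$ contributes at most $4D$, because one of its two steps must change the label. Therefore
$$\mathbf E\,\mu\le300\,(4U+12pD).\tag{5}$$

Now fix the loads and the partners, and let $b(v)$ be the pivot with which $v$ is merged. We use a symmetry familiar from the pivot algorithm of [1]. Suppose that $v$ and $b$ are both unmerged and that $e_v$ meets $e_b$. Their chances of being the next pivot are in the ratio $\ell_v:\ell_b$. Summing over the iterations of Step 5 gives
$$\ell_v\Pr[b(v)=b]=\ell_b\Pr[b(b)=v].$$
Summing this over $v$ gives
$$\sum_v\ell_v\Pr[b(v)=b]=\ell_b.\tag{6}$$

Call a social cell $v$ *spoiled* if $e_v$ or $e_{b(v)}$ is bad, and let $\Sigma$ be the total load of the spoiled cells. By (6), $\mathbf E\,\Sigma\le2\,\mathbf E\,\mu$.

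If $v$ is not spoiled, then $\sigma_v=\sigma_{b(v)}$, because the two pairs meet. So the second move changes cells of total degree at most $\Sigma$, and it adds at most $\frac32\Sigma$ to $\Phi$.

Finally, the score of a new cell is the average of the scores in the pair of its pivot. If the new cell is unclear, that pair is bad, so all the social cells merged into it are spoiled. Its degree is at most the sum of their loads. Hence $U'\le\Sigma$, and both assertions follow from (5). $\square$

A round may multiply $U$ by a constant. The reinforcement undoes this growth.

**Lemma 12** *The nodes created in a reinforcement can be labelled so that $\Phi'\le\Phi+\frac32U$ and $\mathbf E\,U'\le pU$.*

(Proof of Lemma 12:) Label the parent of $v$ by $\sigma_v$ if $v$ is clear, and by $A_v$ otherwise. Then $Z$ and $D$ each grow by at most $U$.

The new score is $x'_v=x_v+A_vm/2$, and the new margin is $m/4$. If $v$ was clear, then $\sigma_vx_v'\ge m/2$, whatever the outcome of the poll. If $v$ was unclear and is accurate, then $A_vx_v\ge-m/4$, so $A_vx'_v\ge m/4$. Thus the parent of $v$ is unclear only if $v$ was both unclear and inaccurate. $\square$

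(Proof of Theorem 4:) Once the algorithm stops, $D=U=0$. We then regard all quantities as constant, so both lemmas continue to hold. Put $C_1=5C(2C+1)^4$ and $K=4C_1$, where we may take $C\ge 1$. By (4), we can choose $C_0$ so that $\sum_ip_i\le1/K$.

Consider epoch $i$. Write $\phi=\mathbf E\,\Phi$ and $\eta=\mathbf E\,U$ for the unconditional expectations at its start, and let $g=\eta+p_i\phi$. As $D\le\Phi$, Lemma 11 shows that each round multiplies $\mathbf E(U+p_i\Phi)$ by at most $2C+1$. After five rounds, therefore, $\mathbf E\,\Phi\le\phi+C_1g$ and $\mathbf E\,U\le C_1g$. By Lemma 12, at the end of the epoch
$$\mathbf E(\Phi+KU)\le\phi+\tfrac52C_1g+Kp_iC_1g\le\phi+Kg\le(1+Kp_i)(\phi+K\eta).$$
The product of the factors $1+Kp_i$ over all epochs is less than $3$. By (3), the final tree satisfies
$$\mathbf E\,\mathrm{cut}_T(S)\le2\,\mathbf E\,\Phi\le O(\log L)\,\mathrm{cut}(S),$$
and $\log L=O(\log(1/\epsilon))$. $\square$

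## 5 The Case of an Uninformative Copy

Suppose that $\epsilon\le1/(4n)$. Whatever $S$ is, each sign vector then occurs as the noisy copy with probability at least
$$2^{-n}(1-2\epsilon)^n\ge\tfrac12\cdot2^{-n}.\tag{7}$$
So replacing the copy by uniformly random signs at most doubles any expected cost or failure probability.

It follows that a factor $o(\log(1/\epsilon))$ in Corollary 5, in time polynomial in the input size and $1/\epsilon$, would give a randomized $o(\log n)$-approximation for ordinary minimum bisection. Likewise, a factor $o(\sqrt{\log(1/\epsilon)})$ in Theorem 14 below would improve on [3]. For trees the lower bound is unconditional.

**Proposition 13** *Let $\epsilon\le1/8$, and let $G$ be the hypercube of dimension $h=\lfloor\log(1/(4\epsilon))\rfloor$ with unit weights. For any randomized rule that constructs a decomposition tree from an $\epsilon$-noisy copy, some set $S$ satisfies $\mathbf E\,\mathrm{cut}_T(S)\ge\frac h{100}\mathrm{cut}(S)>0$.*

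(Proof of Proposition 13:) Let $S_1,\dots,S_h$ be the coordinate half-cubes, so that $\sum_i\mathrm{cut}(S_i)=|E|$. By (7), it suffices to show that every tree $T$ has $\sum_i\mathrm{cut}_T(S_i)\ge h|E|/50$.

Take an optimal labelling for each $S_i$. Let the length of a tree edge be the number of these labellings in which its ends differ. The resulting tree distance $d_T$ is at least the Hamming distance on the leaves, and
$$\sum_i\mathrm{cut}_T(S_i)=\sum_{uv\in E}d_T(u,v).$$

Choose $\theta$ uniformly in $[0,h/8)$, and sever the tree at all points whose depth is congruent to $\theta$ modulo $h/8$. Leaves $u,v$ are separated with probability at most $8d_T(u,v)/h$. Each piece has diameter at most $h/4$, so it has at most $\sum_{j\le h/4}\binom hj\le2^{0.82h}$ leaves.

A set of $t$ vertices of the hypercube spans at most $\frac12t\log t$ edges. Hence at least $0.18|E|$ edges are separated, and $\sum_{uv\in E}d_T(u,v)\ge0.18\,h|E|/8\ge h|E|/50$. $\square$

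## 6 Application of Noisy Copies to the RatioCut Problem

**Theorem 14** *Let $\emptyset\ne S\subset V$. Given $G$, $\epsilon$ and an $\epsilon$-noisy copy of $S$, one can find in polynomial time a set $X$ that, with probability at least $0.9$, satisfies*
$$\mathrm{ratioCut}(X)\le O\big(\sqrt{\log(1/\epsilon)}\big)\cdot\mathrm{ratioCut}(S).$$

In this section $c=1/1000$ and $L=\lceil1/(c\epsilon^2)\rceil$. We may assume that $G$ is connected. We may also assume that $n\ge2L$, since otherwise the algorithm of [3] suffices. As is customary, we ignore the arbitrarily small errors made in solving semidefinite programs.

A semimetric has *negative type* if its square root is Euclidean. Let $\mathcal K$ be the convex set of such semimetrics on $V$ with $\sum_{\{u,v\}}d(u,v)=n^2$, and put $w(d)=\sum_{uv\in E}w(uv)d(u,v)$. The semimetric $d^*=n^2d_S/(|S||V-S|)$ belongs to $\mathcal K$, and $w(d^*)=n^2\,\mathrm{ratioCut}(S)$.

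A *panel* $\mathcal N$ assigns to each vertex $v$ a set $N_v$ of $L$ vertices. These sets may overlap. Put
$$\langle\mathcal N,d\rangle=\frac1L\sum_v\sum_{u\in N_v}d(u,v).$$

We need the following result of Chang, Naor and Ren, in which $B(v,r)$ denotes a ball.

**Theorem 15 ([6])** *There are absolute constants $0<c_1<c_2$ with the following property. For every finite metric $d$ of negative type and every $\tau>0$, there is a random nonempty set $Y$ such that, whenever $d(u,v)\ge\tau$, with probability $\Omega(1)$*
$$u\in Y\quad\text{and}\quad d(v,Y)\ge\frac{c_1\tau}{\sqrt{1+\log\big(|B(v,c_2\tau)|/|B(v,c_1\tau)|\big)}}.$$

### 6.1 Two Ways of Finding a Cut

**Lemma 16** *Let $d\in\mathcal K$, and let $\mathcal N$ assign to each vertex $L$ points nearest to it. If $\langle\mathcal N,d\rangle>cn/2$, then with probability at least $0.99$ one can find in polynomial time a set of ratioCut $O(\sqrt{\log L})\,w(d)/n^2$.*

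(Proof of Lemma 16:) From any map $F$ of $V$ into Euclidean space, random projections and threshold cuts [15] give, with the stated probability, a set of ratioCut
$$O\Bigg(\frac{\sum_{uv\in E}w(uv)\|F(u)-F(v)\|}{\sum_{\{u,v\}}\|F(u)-F(v)\|}\Bigg).$$
So it suffices to find a 1-Lipschitz map for which the denominator is $\Omega(n^2/\sqrt{\log L})$.

Let $r_v=\max_{u\in N_v}d(u,v)$ and $R=\{v:r_v\ge c/4\}$. The hypothesis gives $\sum_{v\in R}r_v\ge cn/4$. Some $z$ has $\sum_vd(z,v)\le2n$, so the closed ball $B=B(z,4)$ has at least $n/2\ge L$ points. Hence $r_v\le d(v,B)+8$ for every $v$. It follows that either $\sum_vd(v,B)\ge cn/8$ or $|R|\ge cn/64$.

In the first case take $F(v)=d(v,B)$. The denominator is at least $cn^2/16$.

In the second case consider the pairs $u,v$ with $v\in R$ and $d(u,v)\ge c/4$. Fewer than $L$ points are at distance less than $c/4$ from a point of $R$, so there are $\Omega(n^2)$ such pairs. Apply Theorem 15 with $\tau=c/(8\max(1,c_2))$. The map $v\mapsto d(v,Y)$, into the Hilbert space of random variables, is 1-Lipschitz and separates each of these pairs by $\Omega(1/\sqrt{\log L})$. (If $d$ has zero distances, add $t>0$ to all distances between distinct points, which preserves negative type, and let $t\to0$.) A Euclidean map with these properties therefore exists, and semidefinite programming finds one. $\square$

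**Lemma 17** *Let $\mathcal N$ be a panel, chosen independently of the noise, with $\langle\mathcal N,d^*\rangle\le cn$. Then with probability at least $0.95$ one can find in polynomial time a set of ratioCut at most $10\,\mathrm{ratioCut}(S)$.*

(Proof of Lemma 17:) Let $Y=\{v:\sum_{u\in N_v}y(u)>0\}$. We apply the procedure below to both $Y$ and $V-Y$, so we may assume that $|S|\le n/2$.

Let $f_v$ be the fraction of $N_v$ that $S$ separates from $v$. The hypothesis gives $\sum_vf_v\le c|S|$, so at most $4c|S|$ vertices have $f_v>1/4$. For any other vertex $v$, the average of $s(v)y(u)$ over $u\in N_v$ has mean at least $\epsilon$ and variance at most $1/L$. So $Y$ misplaces $v$ with probability at most $c$.

Thus $\mathbf E|S-Y|\le5c|S|$ and $\mathbf E|Y-S|\le3cn$. By Markov's inequality, with probability at least $1-43c>0.95$ we have $|S-Y|\le|S|/5$ and $|Y|\le2n/3$.

Assume this, and put
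$$b(X)=|X\cap Y|-\frac{|Y|}{|V-Y|}\,|X-Y|.$$
Following [2], find $X$ that minimizes $\mathrm{cut}(X)/b(X)$ subject to $b(X)>0$. As in [20], this ratio problem is solved by minimizing the submodular functions $\mathrm{cut}(\cdot)-\lambda b(\cdot)$ with network flows.

We have $b(S)\ge\frac25|S|$. Also $b(X)\le|X|$ and $b(X)=-b(V-X)\le2|V-X|$, so $|X||V-X|\ge n\,b(X)/4$. Therefore
$$\mathrm{ratioCut}(X)\le\frac{4\,\mathrm{cut}(S)}{n\,b(S)}\le\frac{10\,\mathrm{cut}(S)}{n|S|}\le10\,\mathrm{ratioCut}(S).\qquad\square$$

### 6.2 An Approximation Algorithm

(Proof of Theorem 14:) By trying polynomially many powers of 2 and keeping the best set found, we may assume that we know $\lambda$ with $w(d^*)\le\lambda\le2w(d^*)$. Let $\mathcal K_0=\{d\in\mathcal K:w(d)\le\lambda\}$. For $t=0,1,\dots$ do the following.

1. If $\mathcal K_t$ is empty, apply the procedure of Lemma 17 to each of $\mathcal N_0,\dots,\mathcal N_{t-1}$, **output** the best set found, and stop.
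2. Let $d_t$ be the point of $\mathcal K_t$ of least Euclidean norm, and let $\mathcal N_t$ be its panel of nearest points.
3. If $\langle\mathcal N_t,d_t\rangle>cn/2$, **output** the set given by Lemma 16 and stop. Otherwise put $\mathcal K_{t+1}=\{d\in\mathcal K_t:\langle\mathcal N_t,d\rangle\ge cn\}$.

Whenever $d_{t+1}$ exists, $\langle\mathcal N_t,d_{t+1}-d_t\rangle\ge cn/2$, so some distance changes by at least $c/2$. Since $d_t$ has least norm in a convex set containing $d_{t+1}$,
$$\|d_{t+1}\|^2\ge\|d_t\|^2+\|d_{t+1}-d_t\|^2\ge\|d_t\|^2+c^2/4.$$
On $\mathcal K$ we have $\|d\|^2\le n^4$. So there are $O(n^4)$ iterations.

If the algorithm stops in Step 3, Lemma 16 gives the required bound. If it stops in Step 1, then $d^*\in\mathcal K_0$ violates one of the added constraints, so some $\mathcal N_j$ has $\langle\mathcal N_j,d^*\rangle<cn$. The panels were computed without reading the noisy copy. Hence Lemma 17 applies to $\mathcal N_j$. $\square$

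## 7 Conclusion

Given a copy of the optimum with independent errors of probability $1/2-\epsilon$, the number of vertices can be replaced by $1/\epsilon$ in the approximation factors of [21] for minimum bisection and of [3] for ratioCut. For bisection, the balance is met exactly. The constants are large, and we report no experiments. We leave open the extension to more than two blocks and to errors that are only pairwise independent.
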